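# On hidden convexity at regular points in convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f=h\circ F$, where $h$ is convex with minima set $C$ and $F'$ is locally Lipschitz. We prove that near a regular solution of $F(x)\in C$ one change of variables, independent of $h$, makes $(f-h_{\min})^p$ convex for every such $h$. Here $p>1$ is any prescribed number; $p=1$ is allowed when $C$ has interior points, but not in general. If $F$ is smooth, all points are regular and the Gauss-Newton steps obey a bound of Hadamard type, then the change of variables can be taken global after two idle variables are added. No compactness is needed. For smooth $F$ with coercive residual, global convergence of the Gauss-Newton method to a solution for all $h$ is equivalent to solvability together with this hidden convexity, provided both properties are required to persist under small perturbations of $F$.

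**Key words.** Gauss-Newton method – convex composite optimization – regular point – hidden convexity

## 1. Introduction

The Gauss-Newton method treats the convex composite problem

$$(P)\qquad \min f(x):=h(F(x)),$$

with $h:R^m\to R$ convex and $F:R^n\to R^m$ differentiable, by repeatedly minimizing the convex function obtained by linearizing $F$. Systems of equations and inequalities, conic feasibility problems and their penalty functions all lead to this model.

Womersley [20] obtained local quadratic convergence at strongly unique minimizers. Burke and Ferris [2] allowed nonisolated and unbounded solution sets. They assumed that the minima set $C$ of $h$ is a set of weak sharp minima and that the inclusion

$$F(x)\in C \tag{1}$$

is regular. Li and Wang [12] then found that the first assumption is superfluous: at a regular point, local quadratic convergence depends on $h$ only through $C$. Semilocal versions were given in [5,11]. These results show that regular problems behave well however flat or nonsmooth $h$ may be. They leave open what kind of nonconvex problem a regular problem is.

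One candidate is a convex problem written in nonlinear coordinates. Such problems motivated the theory of invexity [3] and are now studied under the name of hidden convexity [4], where the coordinates are assumed to exist. They exist locally if $F'$ is surjective, since $F$ is then part of a chart. But regularity is much weaker than surjectivity and permits $m$ to be far larger than $n$. In this generality, Lewis, Nicolae and Tian [10] proved that nearby solutions of (1) are joined by almost straight feasible paths. Global normal forms are known for a single smooth function with one critical point [6,9]. Boumal, Criscitiello and Rebjock [1] recently proved that a smooth, globally Polyak-Łojasiewicz function on $R^n$ becomes a convex quadratic after one idle variable is added and the coordinates are changed; see also [18]. In these normal forms the solution set is a manifold without boundary, and the coordinates are fitted to one function.

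The purpose of this paper is to show that regular problems are convex in coordinates that serve all outer functions at once. Fix $p>1$, or $p=1$ if $C$ has interior points.

- Near a regular solution at which $F'$ is locally Lipschitz, one chart makes $(h\circ F-h_{\min})^p$ convex for every $h$ with minima set $C$. No weaker condition on the value and the derivative of $F$ guarantees this (Theorem 1).
- If $F$ is smooth, all points are regular and the step estimate of Burke and Ferris holds globally in the form (8), then there is such a chart onto the whole of $R^n\times R^2$ (Theorem 2).
- If in addition the solution set is compact, $C$ has interior points and $n\ne4,5$, then the two idle variables are unnecessary (Theorem 3). For $n=4$ and $n=5$ this assertion is equivalent to the smooth four-dimensional Schoenflies and Poincaré conjectures, respectively.
- Among smooth $F$ with $d(F(x),C)\to\infty$ as $\|x\|\to\infty$, those for which the method stably finds a solution for all $h$ are exactly those which are stably solvable and convex in this sense (Theorem 4).

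These are structure theorems. The charts are built around a solution and are not proposed as a numerical device. We do not treat minimizers with $F(x)\notin C$.

The separation of the equality constraints is the usual one, as in [10]. The use of flows and of the h-cobordism theorem follows [6,9], and the first idle variable is used as in [1]. The main new ingredients are a radial change of variables that convexifies a whole family of functions (Lemma 2 and Proposition 3), and the use of a second idle variable to handle the boundary of a noncompact solution set.

Norms are Euclidean, $B^n$ is the open unit ball of $R^n$, and smooth means $C^\infty$. We write $\operatorname{ri}C$ for the relative interior of $C$, $d(y,C)$ for the distance to $C$, and $a_+=\max\{a,0\}$. A set $Y$ is star-shaped if $0\in Y$ and $tY\subset Y$ for $0\le t\le1$.

## 2. Preliminaries

Throughout, $C\subset R^m$ is nonempty, closed and convex. Let $\mathcal H(C)$ be the class of convex functions $h:R^m\to R$ that attain their minimum $h_{\min}$ at every point of $C$. After a translation we assume $0\in\operatorname{ri}C$. Let $L$ be the span of $C$, and let $U(x)$ be the orthogonal projection of $F(x)$ onto $L^\perp$. Put $l=n-\dim L^\perp$ and

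$$S=F^{-1}(C),\qquad N=F^{-1}(\operatorname{ri}C),\qquad M=U^{-1}(0),$$

$$r(x)=d(F(x),C),\qquad D(x)=\{d:F(x)+F'(x)d\in C\}.$$

Let $D_\Delta(x)$ be the set of minimizers of $h(F(x)+F'(x)d)$ over $\|d\|\le\Delta$. The global method of [2,12] is the following.

**Algorithm 1.** Fix $\eta\ge1$, $\Delta\in(0,\infty)$, $c_0,\gamma\in(0,1)$ and $x^0\in R^n$. Given $x^k$, choose $d^k\in D_\Delta(x^k)$ with $\|d^k\|\le\eta\,d(0,D_\Delta(x^k))$, and put
$$\delta_k=f(x^k)-h(F(x^k)+F'(x^k)d^k).$$
Stop if $\delta_k=0$. Otherwise set $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $f(x^k+td^k)\le f(x^k)-c_0t\delta_k$.

**Definition 1** [2]. *A point $x$ is regular for* (1) *if there is no $v\neq0$ such that $F'(x)^Tv=0$ and $\langle v,y-F(x)\rangle\le0$ for all $y\in C$.*

On $S$ this is Robinson's constraint qualification [16].

**Proposition 1** [2]. *If $F$ is continuously differentiable and $\bar x$ is regular, then there is $\beta>0$ such that $D(x)\ne\emptyset$ and $d(0,D(x))\le\beta r(x)$ for all $x$ near $\bar x$.*

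**Definition 2.** *Let $p\ge1$. A $C^1$ diffeomorphism $\Psi$ of $B^n$ onto an open subset of $R^n$ is a $p$-convexifying chart if*
$$(h\circ F\circ\Psi-h_{\min})^p$$
*is convex on $B^n$ for every $h\in\mathcal H(C)$. The exponent $p$ is admissible if $p>1$, or if $p=1$ and $C$ has interior points.*

Whatever $p$ is, such a chart makes $F^{-1}(K)$ convex for every closed convex $K\supset C$, as one sees by taking $h=d(\cdot,K)$.

**Definition 3.** *A smooth vector field $V$, on an open subset or a submanifold of $R^n$, is a Gauss-Newton field if $F(x)+F'(x)V(x)\in\operatorname{ri}C$ at every point of its domain.*

Convex combinations of Gauss-Newton fields with smooth weights are Gauss-Newton fields.

**Lemma 1.** (i) *A point $x$ is regular if and only if $U'(x)$ maps onto $L^\perp$ and $F(x)+F'(x)d\in\operatorname{ri}C$ for some $d$.*

(ii) *Let $F$ be smooth, let $\Omega$ be an open set of regular points, and let $\epsilon$ be a continuous function on $\Omega$ with $d(0,D(x))<\epsilon(x)$. Then there is a Gauss-Newton field $V$ on $\Omega$ with $\|V\|<\epsilon$.*

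(iii) *Along a trajectory $x(s)$ of a Gauss-Newton field we have, for $s>0$,*
$$F(x(s))\in e^{-s}F(x(0))+(1-e^{-s})\operatorname{ri}C. \tag{2}$$
*Hence $r(x(s))\le e^{-s}r(x(0))$, and $x(0)\in S$ implies $x(s)\in N$.*

*Proof.* (i) By separation, $x$ is regular exactly when $0$ is interior to the convex set $C-F(x)-\operatorname{range}F'(x)$. This set has interior points exactly when $U'(x)$ is onto. Its relative interior is $\operatorname{ri}C-F(x)-\operatorname{range}F'(x)$.

(ii) Fix $x\in\Omega$. Moving the shortest element of $D(x)$ slightly towards the vector given by (i), we find $d$ with $\|d\|<\epsilon(x)$ and $F(x)+F'(x)d\in\operatorname{ri}C$. With $\dagger$ denoting the pseudoinverse, the field
$$z\mapsto d-U'(z)^\dagger\big(U(z)+U'(z)d\big)$$
has the required properties near $x$. Patch these fields by a partition of unity.

(iii) The function $y(s)=F(x(s))$ satisfies $\dot y+y\in\operatorname{ri}C$. Multiply by $e^s$ and integrate. □

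The global results use two known facts from differential topology.

**Proposition 2.** (i) *If $X$ is a contractible smooth $l$-manifold without boundary, then $X\times R$ is diffeomorphic to $R^{l+1}$.*

(ii) *A compact contractible smooth $l$-manifold $P$ is diffeomorphic to a closed ball in each of the following cases: $l\le3$; $l=5$ and $\partial P$ is diffeomorphic to the 4-sphere; $l\ge6$ and $\partial P$ is simply connected.*

Part (i) is due to McMillan, Stallings [19], Luft and Perelman; see [1, Theorem 1.3]. Part (ii) follows from Perelman's theorem [15] for $l=3$. For $l\ge5$ see [14, §9].

## 3. Local convexification

We first construct a radial map from the ball onto an arbitrary open star-shaped set, which bends straight lines as strongly as we wish.

**Lemma 2.** *Let $Y\subset R^n$ be open and star-shaped, let $\mu:Y\to[0,\infty)$ be locally bounded, and let $q>0$. There is a smooth function $\omega>0$ on $B^n$ such that $\Phi(z)=z/\omega(z)$ is a diffeomorphism of $B^n$ onto $Y$ and*

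$$-\frac{\omega''(z)[\xi,\xi]}{\omega(z)}\ \ge\ q\left(\frac{\omega'(z)\xi}{\omega(z)}\right)^2+\mu(\Phi(z))\,\|\Phi'(z)\xi\|^2,\qquad z\in B^n,\ \xi\in R^n. \tag{3}$$

*Proof.* Put $Q(x,\xi,\sigma)=q\sigma^2+\mu(x)\|\xi-\sigma x\|^2$. With $x=\Phi(z)$ and $\sigma=\omega'(z)\xi$ we have $\Phi'(z)\xi=(\xi-\sigma x)/\omega(z)$. Thus (3) reads

$$-\omega''(z)[\xi,\xi]\ge Q(x,\xi,\sigma)/\omega(z). \tag{4}$$

Let $g(z)=\inf\{s>0:z/s\in Y\}$. For $s>0$ we have $z/s\in Y$ exactly when $s>g(z)$, so $g$ is finite and upper semicontinuous. On the closed unit ball, $g$ is therefore a decreasing limit of continuous functions. By uniform approximation there are polynomials $g_1,g_2,\dots$ with $g_j>g$ and $\inf_jg_j=g$ on that ball. We may take $g_1$ constant.

The set $\{z/s:\|z\|\le1,\ s\ge g_j(z)\}$ is a compact subset of $Y$. For $x$ in this set,
$$Q(x,\xi,\sigma)\le A_j(\|\xi\|^2+\sigma^2)$$
with some constant $A_j>0$. Define the smooth function $\psi_j$ by $\psi_j(t)=0$ for $t\le0$ and $\psi_j'(t)=t^{2A_j}e^{-1/t}$ for $t>0$. Then $\psi_j''(t)\ge2A_j\psi_j'(t)/t$ for $t>0$.

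Let $P_j(z,s)=\psi_j(s-g_j(z))$ and $\zeta=(\xi,\sigma)$. Suppose that $\|z\|\le1$ and $t=s-g_j(z)>0$. Since $t<s$ and $2(\sigma-g_j'\xi)^2\ge\sigma^2-2(g_j'\xi)^2$,

$$\begin{aligned}
P_j''[\zeta,\zeta]&=\psi_j''(t)(\sigma-g_j'\xi)^2-\psi_j'(t)\,g_j''[\xi,\xi]\\
&\ge\psi_j'(t)\left(\frac{A_j\sigma^2-2A_j(g_j'\xi)^2}{s}-g_j''[\xi,\xi]\right)\\
&\ge\partial_sP_j\,\frac{Q(z/s,\xi,\sigma)}{s}-\tilde A_j\psi_j'(t)\|\xi\|^2 .
\end{aligned}$$

Here $\tilde A_j$ is the maximum of $A_j(1+2\|g_j'\|^2)/g_j+\|g_j''\|$ on the closed ball. For $t\le0$ all derivatives of $P_j$ vanish.

Since $\psi_1'(t)/\psi_1(t)\to0$ as $t\to\infty$, there is $T>0$ with $\tilde A_1\psi_1'(T)\le\psi_1(T)$. Put $\epsilon_1=1/\psi_1(T)$ and $\bar s=g_1+T$. For $j\ge2$ choose $\epsilon_j>0$ so small that $\epsilon_j\tilde A_j\psi_j'(\bar s)\le2^{1-j}$ and that $P=\sum_j\epsilon_jP_j$ converges with all derivatives on compact sets. Each $\psi_j'$ is nondecreasing, so summation gives

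$$P''[\zeta,\zeta]+2\|\xi\|^2\ge\partial_sP\,\frac{Q(z/s,\xi,\sigma)}{s},\qquad \|z\|\le1,\quad g(z)<s\le\bar s. \tag{5}$$

For $\|z\|\le1$ we have $P=0$ when $s\le g(z)$, while $P>0$ and $\partial_sP>0$ when $s>g(z)$. Also $P(z,\bar s)\ge1$. Hence for $z\in B^n$ the equation

$$\|z\|^2+P(z,\omega(z))=1$$

has a unique solution $\omega(z)\in(g(z),\bar s]$, and $\omega$ is smooth. Differentiating twice, with $\sigma=\omega'(z)\xi$, we obtain
$$2\|\xi\|^2+P''[\zeta,\zeta]+\partial_sP\;\omega''[\xi,\xi]=0.$$
Together with (5) this gives (4).

In particular $\omega$ is concave, so $\omega(z)-\omega'(z)z\ge\omega(0)>0$. It follows that $\det\Phi'=\omega^{-n-1}(\omega-\omega'z)>0$, and that $t/\omega(tu)$ is strictly increasing on $[0,1)$ for each unit vector $u$. As $t\uparrow1$, the function $\omega(tu)$ has a limit $s_u$ with $P(u,s_u)=0$, so $s_u\le g(u)$. On the other hand $\omega(tu)>tg(u)$. Thus $t/\omega(tu)$ increases to $1/g(u)\in(0,\infty]$, and $\Phi$ is a bijection onto $Y$. □

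The next proposition is the source of all the convexity in this paper. Its hypothesis says that the step from any point to the origin solves the linearized inclusion strictly.

**Proposition 3.** *Let $Y\subset R^n$ be open and star-shaped, and let $E:Y\to R^m$ have a locally Lipschitz derivative. Suppose that*

$$c(x):=E(x)-E'(x)x\in\operatorname{ri}C,\qquad x\in Y. \tag{6}$$

*Then for every admissible $p$ there is a smooth diffeomorphism $\Phi$ of $B^n$ onto $Y$ such that $(h\circ E\circ\Phi-h_{\min})^p$ is convex for all $h\in\mathcal H(C)$.*

*Proof.* By (6), the component $E_\perp$ of $E$ in $L^\perp$ satisfies $E_\perp(x)=E_\perp'(x)x$. So $E_\perp(0)=0$ and $E_\perp(tx)/t$ is constant for $0<t\le1$. Hence $E_\perp(x)=E_\perp'(0)x$ is linear.

Let $\kappa(x)$ be the local Lipschitz modulus of $E'$ at $x$, and let $\rho(x)=\min\{1,d(c(x),L\setminus C)\}$. Then $\kappa$ is locally bounded, and $\rho$ is continuous and positive. Take $\Phi$ from Lemma 2 with

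$$q=\frac1{p-1},\quad\mu=\frac\kappa\rho\quad\text{if }p>1;\qquad\quad q=1,\quad\mu=\frac\kappa\rho+\frac{\|E'\|^2}{\rho^2}\quad\text{if }p=1 .$$

Let $z(t)$ be an affinely parametrized segment in $B^n$. Put $x(t)=\Phi(z(t))$ and $y(t)=E(x(t))$. Write $\omega$ for $\omega(z(t))$, and put $\nu=\dot\omega/\omega$ and $\lambda=-\ddot\omega/\omega$. By (3),
$$\lambda\ge q\nu^2+\mu\|\dot x\|^2 .$$
Differentiating $\omega x=z$ twice gives $\ddot x=\lambda x-2\nu\dot x$. The function $\dot y$ is locally Lipschitz, and for almost every $t$,

$$\ddot y=E'(x)\ddot x+w=\lambda\,(y-c(x))-2\nu\dot y+w,\qquad \|w\|\le\kappa\|\dot x\|^2 .$$

Here $w\in L$, because $E_\perp$ is linear.

Let $a(y)=\langle v,y\rangle+a_0$ be any affine function with $a\le0$ on $C$, and let $v_L$ be the projection of $v$ onto $L$. By the definition of $\rho$ we have $a(c(x))\le-\rho\|v_L\|$. Hence $\alpha(t)=a(y(t))$ satisfies, almost everywhere,

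$$\ddot\alpha\ge\lambda\alpha-2\nu\dot\alpha+\|v_L\|\big(\lambda\rho-\kappa\|\dot x\|^2\big). \tag{7}$$

Suppose $p>1$. The last term of (7) is nonnegative. Where $\alpha>0$ we get

$$\frac{(\alpha^p)^{\cdot\cdot}}{p\,\alpha^{p-2}}=\alpha\ddot\alpha+(p-1)\dot\alpha^2\ge\frac{\nu^2\alpha^2}{p-1}-2\nu\alpha\dot\alpha+(p-1)\dot\alpha^2\ge0 .$$

Suppose $p=1$. Then $L=R^m$, so $v_L=v$ and

$$2|\nu\dot\alpha|\le\|v\|\left(\rho\nu^2+\frac{\|E'\|^2\|\dot x\|^2}{\rho}\right)\le\|v\|\big(\lambda\rho-\kappa\|\dot x\|^2\big).$$

Thus $\ddot\alpha\ge\lambda\alpha\ge0$ where $\alpha>0$.

In both cases the continuous nonnegative function $\alpha_+^p$ is locally convex wherever it is positive. Such a function is convex. Indeed, if it exceeded a chord, it would be positive and fail to be locally convex at the last point of maximal excess. Hence $(a\circ E\circ\Phi)_+^p$ is convex on $B^n$.

Finally, let $h\in\mathcal H(C)$. Every affine minorant $a$ of $h-h_{\min}$ is nonpositive on $C$, and $(h-h_{\min})^p$ is the supremum of the corresponding functions $a_+^p$. A supremum of convex functions is convex. □

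**Theorem 1.** *Let $F(\bar x)\in C$, and let $F'$ be Lipschitz near $\bar x$. If $\bar x$ is regular, then for every admissible $p$ there is a $p$-convexifying chart onto a neighborhood of $\bar x$. The chart has a locally Lipschitz derivative, and it is smooth if $F$ is.*

*If $\bar x$ is not regular, then some smooth map with the same value and derivative as $F$ at $\bar x$ has no such chart, for any $p$.*

*Proof.* Let $\bar x$ be regular. By Lemma 1(i) and the inverse function theorem, we may use $U(x)$ and the projection of $x-\bar x$ onto $\ker U'(\bar x)$ as local coordinates. In these coordinates $\bar x=0$, the map $U$ is linear, and $F'$ is still Lipschitz near $0$.

Choose $d$ and $\rho>0$ such that $C$ contains the ball in $L$ of radius $\rho$ about $F(0)+F'(0)d$. Then $U(d)=0$. Since $F(0)\in C$, for $0<t\le1$ the set $C$ contains the ball in $L$ of radius $t\rho$ about $F(0)+tF'(0)d$.

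Put $E(x)=F(td+x)$ on $Y=t(\|d\|+1)B^n$. For $x\in Y$, the point $E(x)-E'(x)x$ lies in $L$ and differs from $F(0)+tF'(0)d$ by $O(t^2)$, uniformly in $x$. So (6) holds for small $t$. Since $td+Y$ contains $0$, Proposition 3 gives the chart.

If $\bar x$ is not regular, take a unit vector $v$ as in Definition 1. Then $h(y)=\langle v,y-F(\bar x)\rangle_+$ belongs to $\mathcal H(C)$. Let $\psi(t)=e^{-1/t^2}\sin(1/t)$, with $\psi(0)=0$, and put
$$\tilde F(x)=F(\bar x)+F'(\bar x)(x-\bar x)+\psi(x_1-\bar x_1)\,v .$$
Then $h(\tilde F(x))=\psi(x_1-\bar x_1)_+$. The minimizers of this function in any neighborhood of $\bar x$ form a disconnected set. □

The following example shows that the exponent $p=1$ cannot be allowed for general $C$, even if the chart may depend on $h$.

*Example 1.* Let $F(u,w)=(u,-w^2)$ and $C=\{0\}\times[-1,1]$. The origin is regular, and $C$ is the minima set of
$$h(y_1,y_2)=\max\Big\{-y_1,\ |y_2|-1,\ \max_{0\le s\le1}\big(2sy_1-s^2(2-y_2)\big)\Big\}.$$
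Near the origin, $f=-u$ for $u\le0$ and $f=u^2/(2+w^2)$ for $u\ge0$.

Suppose that $f\circ\Psi$ is convex for a local $C^1$ diffeomorphism $\Psi(a,b)=(u(a,b),w(a,b))$ with $\Psi(0)=0$. The zero set of $f\circ\Psi$ is both convex and a curve, so it is a segment. After a linear change of variables we have $u(0,b)=0$ and $k(b):=\partial_au(0,b)>0$.

For $a<0$, the function $|a|k(b)=\lim_{\epsilon\downarrow0}f(\Psi(\epsilon a,b))/\epsilon$ is convex. A convex function has the same asymptotic slope on parallel rays, so $k$ is constant. Then
$$\lim_{\epsilon\downarrow0}f(\Psi(\epsilon,b))/\epsilon^2=k^2/(2+w(0,b)^2)$$
is convex in $b$ and has a strict maximum at $b=0$. This is impossible.

## 4. Global convexification

Throughout this section $F$ is smooth, every point of $R^n$ is regular, and there is a continuous nondecreasing function $\beta>0$ on $[0,\infty)$ such that

$$d(0,D(x))\le\beta(r(x))\,r(x),\qquad x\in R^n. \tag{8}$$

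This is the estimate of Proposition 1, required globally. It holds with constant $\beta$ when $F'$ has uniformly bounded right inverses, as in Hadamard's inverse function theorem. By Proposition 1 and compactness, it also holds whenever $r(x)\to\infty$ as $\|x\|\to\infty$. Some global condition is needed: for $F(z)=e^z-1$ on the complex plane and $C=\{0\}$, all points are regular but $S$ is disconnected.

By Lemma 1(ii) we can fix Gauss-Newton fields $V_0$ on $R^n$ and $V_1$ on $R^n\setminus S$ with

$$\|V_0\|<\beta(r)r+1,\qquad \|V_1\|<2\beta(r)r. \tag{9}$$

Since $U$ is a submersion, $M$ is an $l$-dimensional submanifold, and $N$ is open in $M$. Since $U'V_0=-U$, the field $V_0$ is tangent to $M$.

**Lemma 3.** *The manifold $N$ is nonempty and contractible, and $d(x,S)\le2\beta(r(x))r(x)$ for all $x$.*

*Proof.* By Lemma 1(iii) and (9), the maximal forward trajectory of $V_1$ from $x\notin S$ has length at most $2\beta(r(x))r(x)$. It therefore has an endpoint $R(x)$. This point lies in $S$: either the time of existence is infinite and $r\to0$, or the trajectory leaves the domain of $V_1$. Put $R(x)=x$ on $S$.

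The length bound gives the asserted inequality and the continuity of $R$ on $S$. For $x\notin S$, follow the trajectory until $r$ is small. Nearby trajectories are close to it at that time, and their remaining lengths are small. So $R$ is a continuous retraction of $R^n$ onto $S$, and $S$ is contractible.

On the closed invariant set $S$ we have $\|V_0\|\le1$, so the forward flow of $V_0$ exists there for all time. At positive times it maps $S$ into $N$. Thus the identity of $N$ is homotopic in $N$ to a map that factors through $S$. □

Call $x_0$ a *standard sink* of a smooth vector field $V$ on a manifold if there is a chart $\varphi$ near $x_0$ with $\varphi(x_0)=0$ and $\varphi'V=-\varphi$. Its *basin* is the open set of points whose forward trajectories exist for all time and tend to $x_0$.

We use the classical extension of $\varphi$ by the flow. For $x$ in the basin, set
$$\varphi(x)=e^s\varphi(x(s)),\qquad s\text{ large}. \tag{10}$$
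The right side does not depend on large $s$. It defines an injective local diffeomorphism, since flow maps have these properties, and $\varphi'V=-\varphi$ continues to hold. So $\varphi$ maps the basin diffeomorphically onto an open star-shaped set.

The next lemma reduces the global problem to the construction of a field near $S$ in $M$.

**Lemma 4.** *Suppose that some Gauss-Newton field $W$ on $M$ has a standard sink whose basin contains $S$. Then for every admissible $p$ there is a smooth $p$-convexifying chart onto $R^n$.*

*Proof.* We construct a Gauss-Newton field $V$ on $R^n$ with a standard sink whose basin is $R^n$. This suffices: for $\varphi$ as in (10), the map $E=F\circ\varphi^{-1}$ satisfies (6), and Proposition 3 applies.

*Step 1: a tube around the basin of $W$.* Let $M'$ be this basin. By (10) and Lemma 2, $M'$ is diffeomorphic to $B^l$ in such a way that trajectories of $W$ move inwards along rays. The squared radius is a smooth function $\Lambda:M'\to[0,1)$. It does not increase along $W$, and $\{\Lambda\le t\}$ is compact for $t<1$. If $l=0$, take $\Lambda=0$.

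Let $\pi$ be the retraction of a tubular neighborhood onto $M'$. The map $(U,\pi)$ embeds $M'$ and has an invertible derivative there. So it gives coordinates $(u,w)\in L^\perp\times M'$ on an open neighborhood $\Omega$ of $M'$ in $R^n$. In these coordinates put $V_2=(-u,W(w))$. Then $F+F'V_2$ lies in $L$ on $\Omega$, and in $\operatorname{ri}C$ on $M'$. After shrinking $\Omega$, the field $V_2$ is a Gauss-Newton field.

Choose a smooth decreasing function $\vartheta:[0,1)\to(0,1]$ tending to $0$ at $1$, and put $\delta=\vartheta\circ\Lambda\circ\pi$. We require that the tube $T=\{(u,w):\|u\|\le\vartheta(\Lambda(w))\}$ lie in the range of the coordinates, and that

$$4\beta(1)\,\|\nabla\delta\|\le1\quad\text{on }T, \tag{11}$$

where the gradient is taken in $R^n$. To arrange this, first choose a continuous decreasing $\vartheta_0$, with values in $(0,1]$, satisfying the first requirement. The part of its tube over $\{\Lambda\le t\}$ is compact. Then take $\vartheta(t)=\int_t^1\phi$, with $\phi$ smooth, $0<\phi\le\vartheta_0$, and $\phi$ small enough for (11).

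*Step 2: the field.* For $0<\theta\le1$ let
$$K_\theta=\{x\in\Omega:r(x)\le\theta\,\delta(x)\}.$$
This is a neighborhood of $S$, and it lies in $T$ because $\|U\|\le r$.

The set $K_\theta$ is closed in $R^n$. To see this, let $x_j\in K_\theta$ and $x_j\to x$. If $\Lambda(\pi(x_j))\to1$ along a subsequence, then $r(x)=0$. So $x\in M'$, which contradicts the continuity of $\Lambda\circ\pi$ at $x$. Hence the $x_j$ lie in a compact part of $T$, and $x\in K_\theta$.

Take a smooth $\chi:R^n\to[0,1]$ equal to $1$ on $K_{1/3}$ and supported in $K_{2/3}$. Then
$$V=\chi V_2+(1-\chi)V_1$$
is a Gauss-Newton field on $R^n$.

*Step 3: the trajectories.* A trajectory of $V$ that never meets $K_{2/3}$ is a trajectory of $V_1$. It then tends to a point of $S$, which is interior to $K_{2/3}$. This is a contradiction, so every trajectory meets $K_{2/3}$.

Along $V_2$ the function $\delta$ does not decrease. Hence, while a trajectory of $V$ lies in $K_1$, (9) and (11) give
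$$\dot\delta\ge-2\beta(1)\,r\,\|\nabla\delta\|\ge-\delta/2 .$$
For a trajectory starting in $K_{2/3}$, this and Lemma 1(iii) yield
$$\delta(x(s))\ge e^{-s/2}\delta(x(0)),\qquad \frac{r(x(s))}{\delta(x(s))}\le\frac23\,e^{-s/2}.$$
So on bounded time intervals the trajectory stays in a compact part of $K_{2/3}$. It exists for all time and eventually remains in $K_{1/3}$. There $V=(-u,W(w))$, so the trajectory tends to the sink of $W$. This point is a standard sink of $V$ in the product chart. □

We also need a barrier for $C$. Let $C^\circ$ be the polar of $C$ in $L$, which is compact, and put

$$b(y)=\int_{C^\circ}(1-\langle v,y\rangle)^{-m-1}\,dv,\qquad y\in\operatorname{ri}C .$$

The measure is Lebesgue measure on the span of $C^\circ$, or a unit mass if $C^\circ=\{0\}$. The function $b$ is smooth, positive and convex. If $y_0$ is a relative boundary point of $C$, then $\langle v_0,y_0\rangle=1$ for some $v_0\in C^\circ$. The integral for $y_0$ diverges near $v_0$, so $b(y)\to\infty$ as $y\to y_0$ by Fatou's lemma.

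Put $c(x)=F(x)+F'(x)V_0(x)\in\operatorname{ri}C$. Convexity of $b$ gives

$$(b\circ F)'(x)V_0(x)\le b(c(x))-b(F(x)),\qquad x\in N. \tag{12}$$

The main theorem can now be proved.

**Theorem 2.** *Let $F$ be smooth, let every point of $R^n$ be regular, and assume* (8). *Regard $F$ as a map on $R^n\times R^2$ that does not depend on the last two variables. Then $S\ne\emptyset$, and for every admissible $p$ there is a smooth diffeomorphism $\Psi$ of $B^{n+2}$ onto $R^n\times R^2$ such that*
$$(h\circ F\circ\Psi-h_{\min})^p$$
*is convex for every $h\in\mathcal H(C)$. In particular, if $C$ has interior points, all the functions $h\circ F\circ\Psi$ can be made convex.*

*Proof.* Adding an idle variable preserves the hypotheses and replaces $S,N,M$ by their products with $R$. By Lemma 3 and Proposition 2(i), $N\times R$ is diffeomorphic to a Euclidean space. It therefore suffices to show that one idle variable is enough when $N$ is diffeomorphic to $R^l$. By Lemma 4, we need a Gauss-Newton field on $M\times R$ with a standard sink whose basin contains $S\times R$. Definition 3 places no restriction on the last component of this field.

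Let $w\in R^l$ be global coordinates on $N$. Put $W_1=-\epsilon(w)w$, where $\epsilon$ is smooth, positive and equal to $1$ near $w=0$. On $N$ we have $F\in\operatorname{ri}C$, and $F'$ maps tangent vectors into $L$. So if $\epsilon$ is small enough away from $w=0$, then $W_1$ is a Gauss-Newton field on $N$ of norm at most $1$ in $R^n$. It has a standard sink with basin $N$.

The function $\tau(x)=\|x\|^2+b(F(x))$ on $N$ has compact sublevel sets. By (12),
$$\tau'V_0\le G,\qquad\text{where } G(x)=2\langle x,V_0(x)\rangle+b(c(x)).$$
The function $G$ is smooth on all of $M$. On $N\times R$ put $\sigma(x,t)=t-\tau(x)$. The set $\{\sigma\ge-2\}$ is closed in $M\times R$, because $\tau$ has compact sublevel sets. Define

$$Z_0=(V_0,\ G+1)\ \text{ on }M\times R,\qquad Z_1=(W_1,\ \tau'W_1-\sigma)\ \text{ on }N\times R .$$

On $N\times R$ we have $\dot\sigma\ge1$ along $Z_0$, and $\dot\sigma=-\sigma$ along $Z_1$.

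Let $\chi:R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put
$$Z=(1-\chi(\sigma))Z_0+\chi(\sigma)Z_1$$
on $N\times R$, and $Z=Z_0$ elsewhere. This is a smooth Gauss-Newton field on $M\times R$.

By Lemma 1(iii), a trajectory starting in $S\times R$ enters $N\times R$ at once, so we may suppose that it starts there. Its first component has speed at most $1$. By (2), this component stays in a compact subset of $N$ during any bounded time interval.

While $\sigma\le-1$ we have $\dot\sigma\ge1$. On $\{\sigma\ge-1\}$ we have $\dot\sigma=-\sigma$. Thus $\sigma$ is bounded along the trajectory, and $t=\sigma+\tau(x)$ is bounded on bounded time intervals. So the trajectory exists for all time and eventually remains in $\{\sigma\ge-1\}$. There, in the coordinates $(w,\sigma)$,
$$Z=(-\epsilon(w)w,\ -\sigma).$$
Hence the trajectory tends to the standard sink $(w,\sigma)=(0,0)$. □

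*Remark.* Take for $C$ the nonpositive orthant. Theorem 2 then makes all the violations $(F_i)_+$ of a regular system of inequalities satisfying (8) convex in one global chart, whatever the number of inequalities.

Idle variables cannot be avoided in general. By [1, Theorem 1.2 and Corollary 1.7], there is a smooth $F:R^4\to R$, with $\|F'\|$ bounded away from zero, whose zero set is a 3-manifold not homeomorphic to $R^3$. With $C=\{0\}$ the hypotheses of Theorem 2 hold, but $S$ is not convex in any chart onto $R^4$. We do not know whether one idle variable always suffices.

For compact solution sets we can often dispense with both.

**Theorem 3.** *Under the hypotheses of Theorem 2, let $S$ be compact. Suppose that $l\le3$, or that $C$ has interior points and $n\ge6$. Then for every admissible $p$ there is a smooth $p$-convexifying chart onto $R^n$.*

*Proof.* Put $b_0=1+\max_{x\in S}b(c(x))$ and
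$$P=\{x\in N:b(F(x))\le b_0\}.$$
By (12), $b\circ F$ decreases along $V_0$ at rate at least $1$ wherever $b\circ F\ge b_0$. Hence $P$ is a compact smooth $l$-manifold, $V_0$ points strictly inwards on $\partial P$, and every trajectory starting in $S$ enters the interior of $P$. The first point of entry into $P$ defines a retraction of $N$ onto $P$. So $P$ is contractible by Lemma 3.

Suppose that $C$ has interior points and $n\ge3$, so that $M=R^n$. We show that $\partial P$ is simply connected. By Lemma 3 the sublevel sets of $r$ are compact. Thus every trajectory of $V_0$ has a cluster point in $S$, and so enters the interior of $P$. Consequently $R^n\setminus\operatorname{int}P$ retracts onto $\partial P$ along trajectories.

Take a closed ball containing $P$. The flow of the complete field $V_0/(1+\|V_0\|^2)$ carries this ball into $\operatorname{int}P$ in some finite time. The inverse flow map therefore carries $\partial P$ outside the ball. So the identity of $\partial P$ factors through the complement of a ball, and $\partial P$ is connected and simply connected.

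By Proposition 2(ii), in both cases of the theorem $P$ is a closed unit ball in suitable coordinates $w$. Near $\partial P$ the function $\|w\|$ strictly decreases along both $V_0$ and $-w$. Patching these two fields in a collar of $\partial P$ gives a field $\tilde W$ on $M$. It equals $V_0$ outside $P$, equals $-w$ near $w=0$, and has a standard sink whose basin contains $S$.

Multiply $\tilde W$ by a smooth function $\epsilon:M\to(0,1]$ which equals $1$ near $w=0$ and outside a compact subset of $N$. On $N\setminus P$ the product satisfies Definition 3 by convexity. Near $w=0$ it does so because $\tilde W$ is small. On the rest of $P$ it does so if $\epsilon$ is chosen small there. The orbits are unchanged, so Lemma 4 applies. □

*Remark.* Let $C$ have interior points and let $n=4$ or $5$. The proof shows that $P$ is contractible and that $\partial P$ is simply connected, so $\partial P$ is a homotopy sphere.

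For $n=4$, the boundary $\partial P$ is a 3-sphere by [15]. Then $P$ is a ball if the smooth Schoenflies conjecture holds, that is, if every smoothly embedded 3-sphere in $R^4$ bounds a smooth ball. For $n=5$, Proposition 2(ii) shows that $P$ is a ball if the smooth Poincaré conjecture holds in dimension 4. So each conjecture implies the corresponding case of Theorem 3.

Conversely, let $P$ be a compact smooth manifold whose interior is diffeomorphic to $R^n$. Attach a collar $\partial P\times[0,\infty)$ and identify the result with $R^n$. Let $F$ be a smooth function equal to the collar coordinate outside $P$ and negative in its interior. With $C=(-\infty,0]$, every point is regular, $r$ is coercive and $S=P$. A convexifying chart onto $R^n$ would make $P$ a smooth convex body, hence a ball.

For $n=4$ this applies to the region bounded by any smooth 3-sphere, by Mazur's argument [13]. For $n=5$, every homotopy 4-sphere bounds a compact contractible manifold [8], whose interior is $R^5$ by [19]. Thus the two missing cases are equivalent to these two conjectures. An equivalence of the same kind for the linearization of flows in dimension 5 was proved in [9], using [7].

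## 5. Global convergence of the Gauss-Newton method

We return to Algorithm 1. Say that a property of $F$ holds *stably* if, for every smooth compactly supported $H:R^n\to R^m$, it holds for $F+\epsilon H$ whenever $|\epsilon|$ is small enough.

**Theorem 4.** *Let $F$ be smooth, with $r(x)\to\infty$ as $\|x\|\to\infty$, and let $p$ be admissible. The following are equivalent.*

a) *Every point of $R^n$ is regular.*

b) *Stably, for every convex $h$ with minima set $C$ and every initial point, Algorithm 1 stops at or converges to a solution of* (1).

c) *Stably,* (1) *has a solution and there is a $p$-convexifying chart onto $R^n\times R^2$.*

*Proof.* Regularity is an open condition on the pair $(F(x),F'(x))$, so a) is a stable property. Moreover a) implies (8), by coercivity. Hence a) implies c) by Theorem 2, and it suffices to prove the convergence in b) for $F$ itself.

*a) implies b).* We may assume $h_{\min}=0$. We first show that the sublevel sets of $f$ are bounded. Otherwise there are points $x_j$ such that $y_j=F(x_j)$ satisfies $h(y_j)\le\alpha$ and $d(y_j,C)\to\infty$. Follow $V_1$ from $x_j$ to the compact set $\{r=1\}$. By (2), the value of $F$ there is
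$$y_j'=\theta_jy_j+(1-\theta_j)c_j,\qquad c_j\in C,\quad 0<\theta_j<1 .$$
The $y_j'$ are bounded. The $\theta_j$ are bounded away from $0$, because $h(y_j')\le\theta_j\alpha$ and $f$ has a positive minimum on $\{r=1\}$.

Both $h$ and $C$ are invariant under the lineality space of $C$. After projecting along this space, we may assume that $C$ contains no line. A cluster point $u$ of $y_j/\|y_j\|$ is a recession direction of $\{h\le\alpha\}$, hence of $C$ [17, Theorem 8.7]. Since $y_j'-\theta_jy_j=(1-\theta_j)c_j\in C$, so is $-u$. This is a contradiction.

The iterates therefore lie in a compact set, on which $d(0,D(x))$ is bounded. By convexity of $h$, there are constants $\theta,K>0$ such that
$$\delta_k\ge\theta f(x^k),\qquad f(x^k+td^k)\le f(x^k)-t\delta_k+Kt^2\quad(0\le t\le1).$$
The first inequality shows that the algorithm can stop only in $S$. The second gives $t_k\ge\min\{1,\gamma(1-c_0)\delta_k/K\}$. Since $\sum t_k\delta_k<\infty$, we get $\delta_k\to0$. Hence $f(x^k)\to0$ and $r_k:=r(x^k)\to0$.

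For large $k$ it follows from (8) that $d^k\in D(x^k)$ and $\|d^k\|\le\eta\beta(1)r_k$. Therefore
$$r_{k+1}\le(1-t_k)r_k+O(t_k^2r_k^2)\le(1-t_k/2)\,r_k .$$
This gives $\|x^{k+1}-x^k\|\le2\eta\beta(1)(r_k-r_{k+1})$, so the sequence converges to a point of $S$.

*Each of b) and c) implies a).* Let $\bar x$ be a point that is not regular, and take $v$ as in Definition 1. Choose $H$ equal to $v$ near $\bar x$. For $\epsilon>0$ put $F_\epsilon=F+\epsilon H$. Then
$$s:=\sup_{y\in C}\langle v,y\rangle<\langle v,F_\epsilon(\bar x)\rangle .$$
For $\kappa>0$ the function
$$h(y)=\max\{\langle v,y\rangle-s,\ \kappa\,d(y,C)\}$$
has minima set $C$ and minimum $0$. If $\kappa$ is small, it equals $\langle v,y\rangle-s$ near $F_\epsilon(\bar x)$.

Since $F_\epsilon'(\bar x)^Tv=0$, Algorithm 1 started at $\bar x$ stops there, although $F_\epsilon(\bar x)\notin C$. So b) fails. Moreover, $(h\circ F_\epsilon)^p$ has zero derivative and positive value at $\bar x$. If it were convex in a chart onto $R^n\times R^2$, this value would be its minimum, and the inclusion $F_\epsilon(x)\in C$ would have no solution. So c) fails. □

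*Remark.* Statement b) requires no growth condition on $h$ and asserts no rate. Li and Wang [12, Theorem 2] obtain a quadratic rate for the line search method when $(h(y)-h_{\min})/d(y,C)^2\to\infty$ as $d(y,C)\to0$.

## References

1. Boumal, N., Criscitiello, C., Rebjock, Q. (2026): Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972
2. Burke, J.V., Ferris, M.C. (1995): A Gauss-Newton method for convex composite optimization. Math. Program. **71**, 179–194
3. Craven, B.D. (1981): Invex functions and constrained local minima. Bull. Austral. Math. Soc. **24**, 357–366
4. Fatkhullin, I., He, N., Hu, Y. (2024): Stochastic optimization under hidden convexity. arXiv:2401.00108
5. Ferreira, O.P., Gonçalves, M.L.N., Oliveira, P.R. (2013): Convergence of the Gauss-Newton method for convex composite optimization under a majorant condition. SIAM J. Optim. **23**, 1757–1783
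6. Grüne, L., Sontag, E.D., Wirth, F.R. (1999): Asymptotic stability equals exponential stability, and ISS equals finite energy gain – if you twist your eyes. Systems Control Lett. **38**, 127–134
7. Hirsch, M.W. (1965): On homotopy spheres of low dimension. In: Differential and Combinatorial Topology, pp. 199–204. (Princeton University Press, Princeton)
8. Kervaire, M.A., Milnor, J.W. (1963): Groups of homotopy spheres: I. Ann. Math. **77**, 504–537
9. Kvalheim, M.D., Sontag, E.D. (2025): Global linearization without hyperbolicity. arXiv:2502.07708
10. Lewis, A.S., Nicolae, A., Tian, T. (2024): Local geometry of feasible regions via smooth paths. arXiv:2408.06984
11. Li, C., Ng, K.F. (2007): Majorizing functions and convergence of the Gauss-Newton method for convex composite optimization. SIAM J. Optim. **18**, 613–642
12. Li, C., Wang, X. (2002): On convergence of the Gauss-Newton method for convex composite optimization. Math. Program. **91**, 349–356
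13. Mazur, B. (1959): On embeddings of spheres. Bull. Am. Math. Soc. **65**, 59–65
14. Milnor, J. (1965): Lectures on the h-Cobordism Theorem. (Princeton University Press, Princeton)
15. Morgan, J., Tian, G. (2007): Ricci Flow and the Poincaré Conjecture. (American Mathematical Society, Providence)
16. Robinson, S.M. (1976): Stability theory for systems of inequalities, part II: differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497–513
17. Rockafellar, R.T. (1970): Convex Analysis. (Princeton University Press, Princeton)
18. Sontag, E.D. (2026): Smooth globally PŁI functions are nonlinear least-squares, and so are their gradient-dominated cousins. arXiv:2608.08849
19. Stallings, J. (1962): The piecewise-linear structure of Euclidean space. Proc. Cambridge Philos. Soc. **58**, 481–488
20. Womersley, R.S. (1985): Local properties of algorithms for minimizing nonsmooth composite functions. Math. Program. **32**, 69–89
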